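# The Limits of Multiple Testing of Partial Conjunction Hypotheses Across Overlapping Studies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Filtering makes partial conjunction (PC) testing much more powerful when studies are independent, and e-Filter was proposed to retain this gain when they share subjects. We determine how much can be retained when the features are independent, the pattern of sample overlap is known, and null $p$-values are only assumed valid. For every pattern, we find the best exponent in the inequality on which filtering rests. For the statistic on which the Bonferroni version of e-Filter filters, this exponent is zero as soon as two studies overlap. We then find, for every pattern, the exact exponent of the discovery boundary in a sparse Gaussian mixture. Below it, no procedure that controls the false discovery rate (FDR) at level $\alpha$ has limiting recall above $\alpha$. Above it, a single procedure with finite-sample FDR control has recall tending to one. For example, let signals be equally strong in all $n$ studies, all other features be null in every study, and the noise be in fact uncorrelated. If we know only that each subject enters at most $d$ studies, then the studies are worth exactly $n-d+\binom{n-1}{d-1}^{-1}$ independent ones.

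*Keywords:* Discovery boundary, False discovery rate, Finner's inequality, Replicability, Sample overlap.

## 1 Introduction

A finding is replicated when it holds in at least $r$ of $n$ studies. The PC framework of Benjamini and Heller (2008) turns this requirement into a testing problem. When many features are tested and signals are rare, applying the Benjamini–Hochberg (BH) procedure to PC $p$-values is conservative. Filtering recovers much of the lost power if the studies are independent (Wang et al., 2022; Dickhaus et al., 2024; Tran, 2026). Genome-wide association studies (GWAS), however, often reuse biobanks and controls. Dey et al. (2025) proposed e-Filter for this setting. Its guarantees rest on a condition on the distributions of its filtering and selection statistics. They leave open how much power any valid procedure can have under sample overlap.

In this paper we answer that question at the level of exponents. We assume that the features are independent and that the analyst knows which studies may share subjects. The studies may process their data in any way that gives valid null $p$-values. There are two main results.

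First, Theorem 1 gives the largest $\theta$ for which the ordered $p$-values of every null feature satisfy $\mathrm{pr}(P_{(r)}\le t)\le \mathrm{const}\cdot t^{\theta}\,\mathrm{pr}(P_{(s)}\le t)$. The Bonferroni version of e-Filter needs this with $s=r-1$, where any overlap forces $\theta=0$. A lower rank $s$ can restore a positive exponent and finite-sample error control.

Second, Theorem 4 concerns all procedures. In a sparse Gaussian mixture in which a fraction $m^{-\beta}$ of $m$ features replicate, the overlap pattern and the mixture determine a number $\Lambda$, the value of a finite-dimensional optimization problem. If $\Lambda<\beta$, no valid procedure has limiting recall above $\alpha$. If $\Lambda>\beta$, a valid procedure with no tuning parameter has recall tending to one. The main step shows that the least favorable null distributions need only one binary switch for each group of subjects.

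Table 1 illustrates the answer. Let the signals have $p$-values near $m^{-\tau}$ in every study, let all other features be null in every study, and let the noise be uncorrelated. If we know only that each subject enters at most $d$ studies, the boundary is $N\tau=\beta$, where
$$N=n-d+\binom{n-1}{d-1}^{-1}.$$
One might expect $n/d$, because $n$ null $p$-values can then all fall below $t$ with probability $t^{n/d}$. The answer can be much larger, because such dependence leaves traces in the other features.

| $d$ | 1 | 2 | 3 | 4 | 7 | 8 |
|---|---|---|---|---|---|---|
| Bonferroni PC $p$-values | 1 | 1 | 1 | 1 | 1 | 1 |
| $n/d$ | 8 | 4 | 8/3 | 2 | 8/7 | 1 |
| Optimal value $N$ | 8 | 6 + 1/7 | 5 + 1/21 | 4 + 1/35 | 8/7 | 1 |

*Table 1: The effective number of studies when $n=8$.*

## 2 Partial conjunction hypotheses under sample overlap

### 2.1 Problem setup

Study $i\le n$ reports a $z$-score $X_{ij}$ and the $p$-value $P_{ij}=2\Phi(-|X_{ij}|)$ for feature $j\le m$. Write $X_j=(X_{1j},\dots,X_{nj})$ and $P_{(1)j}\le\dots\le P_{(n)j}$. Fix $2\le r\le n$ and put $k=n-r+1$. The PC null $H_{0j}^{r/n}$ states that feature $j$ is null in at least $k$ studies.

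The subjects are divided into a finite set $\mathcal C$ of disjoint *cohorts*. Study $i$ uses a nonempty set $U_i\subseteq\mathcal C$ of them. We call $(U_1,\dots,U_n)$ the *design*. We write $U_J=\bigcup_{i\in J}U_i$, and $y(D)=\sum_{c\in D}y_c$ for $y\in\mathbb R^{\mathcal C}$.

**Assumption 1.** For each $j$ there are independent random elements $Z_{cj}$, $c\in\mathcal C$, such that each $X_{ij}$ is a measurable function of $(Z_{cj})_{c\in U_i}$.

**Assumption 2.** The vectors $X_1,\dots,X_m$ are independent.

The distributions and functions in Assumption 1 are unknown and may vary with $j$. A *null law* is a distribution of $X_j$ of this form under which at least $k$ of the $p$-values are valid, meaning $\mathrm{pr}(P_{ij}\le t)\le t$ for all $t$.

Let $\mathcal H_0$ be a set of features with null laws. Suppose a procedure makes $R$ rejections, of which $V$ lie in $\mathcal H_0$. Its error rates are $\mathrm{FWER}=\mathrm{pr}(V\ge1)$, $\mathrm{PFER}=E(V)$ and $\mathrm{FDR}=E\{V/(R\vee1)\}$. Fix $\alpha\in(0,1)$. A possibly randomized procedure is *valid* if $\mathrm{FDR}\le\alpha$ for every distribution satisfying Assumptions 1–2 and every such $\mathcal H_0$.

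The *complete $d$-design* has one cohort for each set of $d$ studies. It represents the knowledge that each subject enters at most $d$ studies. The case $d=1$ is independence, and $d=n$ is arbitrary dependence between studies.

### 2.2 Existing procedures and related work

The Bonferroni PC $p$-value $kP_{(r)j}$ is valid under any dependence, so applying BH (Benjamini and Hochberg, 1995) to it is valid for every design. Bogomolov (2023) studies such direct procedures under dependence. AdaFilter (Wang et al., 2022) counts only features with small $kP_{(r-1)j}$ toward the multiplicity.

The Bonferroni version of e-Filter takes $S_j=kP_{(r)j}$ and $F_j=kP_{(r-1)j}$, truncated at one, and the calibrator $\varphi(x)=\kappa x^{\kappa-1}$ with $0<\kappa<1$. For FDR control it rejects when $\varphi(S_j)>1/\gamma$, where $\gamma\le\alpha$ is the largest value with
$$\gamma\,\#\{j:\varphi(F_j)>1/\gamma\}\le\alpha\,[\#\{j:\varphi(S_j)>1/\gamma\}\vee1].\tag{1}$$
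Dey et al. (2025) assume that null features satisfy $\mathrm{pr}(F_j\le x)\ge x^{d_2}$ for some $d_2<1$ and all $x\in(0,1)$. A feature that is null in every study violates this condition, since it has $\mathrm{pr}(F_j\le x)\le nx$. We impose no such condition.

Overlap can also be handled through a model for the covariance of the $z$-scores (Lin and Sullivan, 2009). Assumption 1 is instead the nonparametric model of a network of independent sources; see Renou et al. (2019), who study it with the inequality of Finner (1992). Nguyen and Fithian (2025) use a known dependency graph for FDR control, but their graph connects hypotheses rather than studies. Our asymptotic scaling is that of Donoho and Jin (2004). For sharp multiple testing boundaries in a single study, see Abraham et al. (2024).

## 3 Two filtering procedures

### 3.1 Motivation

The following heuristic guides both constructions. In the complete $d$-design each study uses $M=\binom{n-1}{d-1}$ cohorts. Suppose a feature is significant at level $t$ in all $n$ studies but null in one of them. That study has seen an event of probability $t$, so one of its cohorts accounts for a factor $t^{1/M}$ or smaller. Replacing that cohort by a fresh sample gives an outcome at least $t^{-1/M}$ times as frequent. The outcome is still significant in the $n-d$ studies that do not use the cohort. False replications must therefore come with many near misses, and these can be counted.

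### 3.2 Formal definitions

For $1\le s\le r-1$ define
$$\theta_s=\min_{W,\,i,\,y}\ \max_{J\subseteq W\setminus\{i\},\,|J|=s}\ y(U_i\setminus U_J).\tag{2}$$
Here $W$ is a set of $r$ studies, $i\in W$, and $y$ is a probability vector on $U_i$.

**Definition 1 (Rank filter).** Suppose $\theta_s>0$, and let
$$A_j=\binom nr P_{(r)j}^{\theta_s}\ \#\{j':P_{(s)j'}\le P_{(r)j}\}.$$
The PFER version rejects when $A_j\le\alpha$. The FDR version rejects the features with the $l$ smallest values of $A_j$, where $l$ is the largest index, if any, with $A_{(l)}\le\alpha l/C(m)$. Here $C(m)=\sum_{j\le m}1/j$.

Up to a constant, $1/A_j$ is the adjusted e-value of Dey et al. (2025), with rank $s$ in place of $r-1$ and with $\kappa=1-\theta_s$.

The second procedure uses every kind of near miss. A family of vectors $x^D\in\mathbb R^n$, indexed by sets of cohorts, is *local* if $x_i^D$ depends on $D$ only through $D\cap U_i$. Think of $x^D$ as the result of resampling the cohorts in $D$.

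Let $h=\lceil\log m\rceil$, $\mathcal G=\{-h,\dots,h\}^n$ and $B=2^{|\mathcal C|}(n+2)|\mathcal G|$. Let $\langle x\rangle\in\mathcal G$ be obtained by rounding each coordinate of $x$ toward zero and clipping it to $[-h,h]$. For $v\in\mathcal G$ and $f:\mathcal G\to[0,\infty)$, put
$$\Psi_v(f)=B\,\sup_{I,u,q}\ \min_{D\subseteq\mathcal C}\ q_D\,f(u^D),\qquad q_D=\prod_{c\in D}q_c .$$
The supremum is over sets $I$ of $k$ studies, local families $(u^D)_{D\subseteq\mathcal C}$ in $\mathcal G$ with $u^\emptyset=v$, and $q\in(0,B]^{\mathcal C}$, subject to
$$q_{U_i\setminus D}\le B\exp\{-(u_i^D)^2/2\}\qquad(i\in I,\ D\subseteq\mathcal C).\tag{3}$$
Note that $\Psi_v$ is nondecreasing in $f$.

**Lemma 1.** Let $\nu(v)=\sum_{j\in\mathcal H_0}\mathrm{pr}(\langle X_j\rangle=v)$. Then $\nu(v)\le\Psi_v(\nu)$ for all $v\in\mathcal G$.

Lemma 1 is inspired by the box theorem of Bollobás and Thomason (1995), which replaces a body by a box of equal volume with no larger projections. Its proof uses a pointwise form of the chain rule argument for Shearer's inequality (Chung et al., 1986).

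**Definition 2 (Cell filter).** Let $m_v=\#\{j:\langle X_j\rangle=v\}$ and $\bar m(v)=2m_v+2\log(2|\mathcal G|/\alpha)$. Reject all features in cell $v$ whenever $\Psi_v(\bar m)\le\alpha m_v/(2|\mathcal G|)$.

## 4 Theory

### 4.1 The best upper bound on $\mathrm{pr}(P_{(r)}\le t)$

**Theorem 1.** Fix a design and $1\le s\le r-1$.

(a) Every null law satisfies $\mathrm{pr}(P_{(r)}\le t)\le\binom nr t^{\theta_s}\,\mathrm{pr}(P_{(s)}\le t)$ for all $t\in(0,1)$.

(b) For each $t\in(0,1)$, some null law satisfies $\mathrm{pr}(P_{(r)}\le t)\ge\binom{r-1}{s}^{-1}t^{\theta_s}\,\mathrm{pr}(P_{(s)}\le t)>0$.

(c) For the complete $d$-design with $d\le r$, we have $\theta_s=\binom{r-d}{s}\big/\binom{r-1}{s}$.

For $d=1$ the exponent is one, as in the conditional validity lemma of Wang et al. (2022). For $d<r$ the highest usable rank is $r-d$, and its exponent is $1/\binom{r-1}{d-1}$. No choice of $\kappa$ compensates for using the rank $r-1$ under overlap.

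**Corollary 1.** Suppose two studies share a cohort. For every $\kappa\in(0,1)$ there is a null law such that, when all features independently follow it, procedure (1) has FDR tending to one as $m\to\infty$.

### 4.2 FWER / PFER and FDR control for finite $m$

**Theorem 2.** Under Assumptions 1–2, the PFER version of the rank filter has FWER and PFER at most $\alpha$, and the FDR version has FDR at most $\alpha$.

Given Theorem 1, this follows from known arguments: the leave-one-out argument of Wang et al. (2022), and the correction of Benjamini and Yekutieli (2001) in the averaged form used by Armstrong (2022).

**Theorem 3.** Under Assumptions 1–2, the cell filter has FDR at most $\alpha$.

### 4.3 The asymptotic discovery boundary

We now let $m\to\infty$ with the design fixed, and put $z=\sqrt{2\log m}$. The next assumption is used only to measure power.

**Assumption 3.** The $X_j$ are independent draws from $\mu_0+\mu_1$, where
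$$\mu_0=\sum_{\ell=0}^L\pi_\ell\,\mathcal N(za_\ell,\Sigma),\qquad \mu_1=m^{-\beta}\,\mathcal N(zb,\Sigma).$$
The parameters $L,a_\ell,\beta_\ell,b,\beta,\Sigma$ do not depend on $m$ and satisfy the following.

1. We have $0<\beta<1$, and $b$ has at least $r$ nonzero entries.
2. We have $a_0=0$ and $\beta_0=0$. For $\ell\ge1$, the vector $a_\ell$ has fewer than $r$ nonzero entries, and $\pi_\ell=m^{-\beta_\ell}$ with $\beta_\ell>0$. The weight $\pi_0$ is the remaining mass.
3. The matrix $\Sigma$ is a nonsingular correlation matrix of the form $\sum_c\Sigma_c$. Each $\Sigma_c$ is positive semidefinite, and its row $i$ vanishes unless $c\in U_i$.

Condition 3 says that the correlation arises from the overlap, so the components of $\mu_0$ are null laws. The identity matrix always qualifies. Draws from $\mu_1$ are called *signals*. If there are $m_1$ signals and $T$ of them are rejected, the *recall* is $E\{T/(m_1\vee1)\}$.

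Define
$$\lambda(x)=\min_{\ell}\{\beta_\ell+(x-a_\ell)^{\mathsf T}\Sigma^{-1}(x-a_\ell)\}.$$
Within a bounded distance of $zx$, the density of $\mu_0$ is $m^{-\lambda(x)+o(1)}$, uniformly for bounded $x$.

**Definition 3.** An *imitation* of $b$ consists of a nonempty set $K\subseteq\mathcal C$, weights $y_c\ge0$ that vanish outside $K$, a set $I$ of $k$ studies, and a local family $(x^D)_{D\subseteq K}$ with $x^\emptyset=b$, such that
$$(x_i^D)^2\le y(U_i\setminus D)\qquad(i\in I,\ D\subseteq K).\tag{4}$$
Its *cost* is $\max_{\emptyset\ne D\subseteq K}\{\lambda(x^D)+y(D)\}$. Let $\Lambda$ be the infimum of the cost over all imitations.

An imitation is a recipe for a null feature. Each cohort $c\in K$ carries a switch that is on with probability $m^{-y_c}$. When the set of switches that are off is $D$, the studies report about $zx^D$. Condition (4) makes large reports from the studies in $I$ suitably rare. The cost determines whether the near misses can be hidden in $\mu_0$.

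**Theorem 4.** Fix any design and suppose Assumption 3 holds.

(a) If $\Lambda<\beta$, every sequence of valid procedures has $\limsup\mathrm{Recall}\le\alpha$. This includes procedures that depend on the parameters in Assumption 3.

(b) If $\Lambda>\beta$, the recall of the cell filter tends to one.

The constant in (a) is attained by ignoring the data and rejecting everything with probability $\alpha$.

## 5 The boundary in specific designs

**Scenario 1 (Common controls).** A cohort shared by all studies removes the entire gain in the exponent. For equally strong signals against global nulls, nothing else does.

**Corollary 2.** Suppose Assumption 3 holds.

(a) If some cohort is used by all studies, then $\Lambda$ is the $r$th largest of the $b_i^2$. When $\Lambda>\beta$, BH on the Bonferroni PC $p$-values has recall tending to one.

(b) If no cohort is used by all studies, $L=0$ and $b=\sqrt\tau\,\mathbf 1$, then $\Lambda\ge\tau n/(n-1)$.

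**Scenario 2 (At most $d$ studies per subject).** Let $\Sigma_\rho$ be the correlation matrix with all off-diagonal entries equal to $\rho$.

**Corollary 3.** Consider the complete $d$-design under Assumption 3, with $L=0$, $b=\sqrt\tau\,\mathbf 1$ and $\Sigma=\Sigma_\rho$. Suppose that $\rho=0$, or that $2\le d\le n-1$ and $0\le\rho\le\rho_0$ for a suitable $\rho_0=\rho_0(n,d)>0$. Then, for every $r$,
$$\Lambda=\tau\left\{\frac{n-d}{1+(n-d-1)\rho}+\binom{n-1}{d-1}^{-1}\right\}.\tag{5}$$
If $d<n$ and $\Lambda>\beta$, the FDR version of the rank filter, run with $r=n$ and $s=n-d$, has recall tending to one.

That filter is valid for every $r$, because $H_{0j}^{r/n}$ implies $H_{0j}^{n/n}$. In this scenario the simple modification of e-Filter therefore attains the optimal boundary.

**Scenario 3 (The LDL-C studies).** Consider the five GWAS analyzed by Dey et al. (2025), and suppose there is no overlap beyond what they report. The maximal groups of studies that share subjects are {EUR2010, GLGC}, {BBJ, GLGC} and {UKB, FGC, GLGC}. For $r=2$, formula (2) gives $\theta_1=0$. For $r=5$ it gives $(\theta_1,\theta_2,\theta_3,\theta_4)=(2/3,1/2,0,0)$. Under Assumptions 1–2, replication in all five studies can thus be tested by filtering on the second smallest $p$-value with exponent $1/2$.

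## 6 Discussion

The results have three main limitations. *First*, they assume independent features, and so do not cover linkage disequilibrium. *Second*, Theorem 4 determines exponents and leaves open the case $\Lambda=\beta$. The cell filter has large polylogarithmic factors and serves to show that the boundary is attainable. The rank filter needs only sorting once $\theta_s$ is known, but we have not studied its power at realistic values of $m$. *Third*, the lower bound uses null laws that are non-Gaussian and have conservative $p$-values. It does not constrain procedures that are valid only in a narrower model.

It would be useful to have a practical procedure that attains $\Lambda$ in every design, and to evaluate $\Lambda$ in Scenario 2 for all admissible $\rho$.

## References

Abraham, K., Castillo, I. and Roquain, E. (2024). Sharp multiple testing boundary for sparse sequences. *Ann. Statist.* 52.

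Armstrong, T. B. (2022). False discovery rate adjustments for average significance level controlling tests. arXiv:2209.13686.

Benjamini, Y. and Heller, R. (2008). Screening for partial conjunction hypotheses. *Biometrics* 64.

Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate. *J. R. Stat. Soc. B* 57.

Benjamini, Y. and Yekutieli, D. (2001). The control of the false discovery rate in multiple testing under dependency. *Ann. Statist.* 29.

Bogomolov, M. (2023). Testing partial conjunction hypotheses under dependency, with applications to meta-analysis. *Electron. J. Stat.* 17.

Bollobás, B. and Thomason, A. (1995). Projections of bodies and hereditary properties of hypergraphs. *Bull. London Math. Soc.* 27.

Chung, F., Graham, R., Frankl, P. and Shearer, J. (1986). Some intersection theorems for ordered sets and graphs. *J. Combin. Theory A* 43.

Dey, M., Banerjee, T., Bhuyan, P. and Majumdar, A. (2025). Multiple testing of partial conjunction hypotheses for assessing replicability across dependent studies. arXiv:2511.04130.

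Dickhaus, T., Heller, R., Hoang, A.-T. and Rinott, Y. (2024). A procedure for multiple testing of partial conjunction hypotheses based on a hazard rate inequality. arXiv:2110.06692.

Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. *Ann. Statist.* 32.

Finner, H. (1992). A generalization of Hölder's inequality and some probability inequalities. *Ann. Probab.* 20.

Lin, D.-Y. and Sullivan, P. F. (2009). Meta-analysis of genome-wide association studies with overlapping subjects. *Am. J. Hum. Genet.* 85.

Nguyen, D. T. and Fithian, W. (2025). Controlling the false discovery rate under a non-parametric graphical dependence model. arXiv:2506.24126.

Renou, M.-O., Wang, Y., Boreiri, S., Beigi, S., Gisin, N. and Brunner, N. (2019). Limits on correlations in networks for quantum and no-signaling resources. arXiv:1901.08287.

Šidák, Z. (1967). Rectangular confidence regions for the means of multivariate normal distributions. *J. Amer. Statist. Assoc.* 62.

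Tran, N. (2026). Uniformly improved adaptive filtering procedures for replicability testing with FWER control. arXiv:2610.29266.

Wang, J., Gui, L., Su, W. J., Sabatti, C. and Owen, A. B. (2022). Detecting multiple replicating signals using adaptive filtering procedures. *Ann. Statist.* 50.

---

# Supplementary Material

Section A proves the statements in Section 4. Section B proves Lemma 1, and Section C proves Corollaries 2 and 3. We use two published inequalities.

**Finner's inequality** (Finner, 1992). Let the $Z_c$ be independent, and let each of finitely many events $\mathcal A_l$ be determined by $(Z_c)_{c\in D_l}$. If $w_l\ge0$ and $\sum_{l:c\in D_l}w_l\le1$ for every $c$, then $\mathrm{pr}(\bigcap_l\mathcal A_l)\le\prod_l\mathrm{pr}(\mathcal A_l)^{w_l}$.

**Šidák's inequality** (Šidák, 1967). A centered Gaussian vector $Y$, with any covariance, satisfies $\mathrm{pr}(|Y_l|\le t_l\text{ for all }l)\ge\prod_l\mathrm{pr}(|Y_l|\le t_l)$.

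## A Proofs of theoretical statements in Section 4

### A.1 Proof of Theorem 1 and Corollary 1

Write $\mathcal A_J=\{P_l\le t\text{ for all }l\in J\}$. This event is determined by the cohorts in $U_J$.

(a) Let $|W|=r$. Since $r+k>n$, some $i\in W$ has a valid $p$-value. By (2) and the minimax theorem, there are probabilities $w_J$ on the $s$-subsets of $W\setminus\{i\}$ such that $\sum_{J:c\notin U_J}w_J\ge\theta_s$ for every $c\in U_i$.

Give weight $\theta_s$ to $\mathcal A_{\{i\}}$ and weight $w_J$ to $\mathcal A_J$. A cohort in $U_i$ carries total weight at most $\theta_s+(1-\theta_s)$. Any other cohort carries at most $\sum_Jw_J=1$. Finner's inequality gives
$$\mathrm{pr}(\mathcal A_W)\le t^{\theta_s}\prod_J\mathrm{pr}(\mathcal A_J)^{w_J}\le t^{\theta_s}\,\mathrm{pr}(P_{(s)}\le t).$$
Summing over $W$ proves (a).

(b) Take $W,i,y$ attaining the minimum in (2). Switch on each $c\in U_i$ independently with probability $t^{y_c}$, and let all other cohorts always be on. A study in $W$ reports the $p$-value $t$ if all its cohorts are on, and $1$ otherwise. Studies outside $W$ report $1$. These $n-r$ studies and study $i$ have valid $p$-values, so this is a null law.

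If study $i$ reports $t$, so does every study in $W$. Hence $\mathrm{pr}(P_{(r)}\le t)=t$, and $\{P_{(s)}\le t\}$ is the union of the $\mathcal A_J$ over $s$-subsets $J$ of $W\setminus\{i\}$. Each has probability $t^{1-y(U_i\setminus U_J)}\le t^{1-\theta_s}$. This proves (b).

(c) Each $c\in U_i$ is used by at most $d-1$ studies in $W\setminus\{i\}$. A uniformly chosen $J$ avoids them with probability at least $\binom{r-d}s/\binom{r-1}s$, so $\theta_s$ is at least this ratio. Conversely, let $y$ be uniform on the $d$-subsets of $W$ that contain $i$. Then every $J$ has $y(U_i\setminus U_J)=\binom{r-1-s}{d-1}/\binom{r-1}{d-1}$, which is the same ratio.

For Corollary 1, let $W$ contain two studies that share a cohort $c$, and let $i$ be one of them. Use the construction in (b) with $y_c=1$, and with $t<1/k$ so small that $\varphi(kt)>1/\alpha$. Then $P_{(r-1)}=P_{(r)}$ always, so $\gamma=\alpha$ satisfies (1). Every feature with $P_{(r)}=t$ is rejected. All rejections are false, and the FDR is $1-(1-t)^m$. ∎

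### A.2 Proof of Theorem 2

In this proof let $S_j=\binom nrP_{(r)j}^{\theta_s}$ and $F_j=\binom nrP_{(s)j}^{\theta_s}\le S_j$. For $j\in\mathcal H_0$ we have
$$\mathrm{pr}(S_j<\gamma)\le\gamma\,\mathrm{pr}(F_j<\gamma).$$
This is trivial for $\gamma\ge1$. For $\gamma<1$ it follows by taking left limits in Theorem 1(a).

Fix $a>0$. Let $\hat\gamma$ be the largest $\gamma\in[0,a]$ with $\gamma\,\#\{j':F_{j'}<\gamma\}\le a$, which exists by left continuity. Define $\gamma_j$ in the same way with $F_j$ replaced by $0$. Then $\gamma_j$ is independent of $X_j$. Also $\gamma_j\le\hat\gamma$, with equality if $F_j<\hat\gamma$.

If $A_j<a$, then values of $\gamma$ slightly above $S_j$ are feasible, so $S_j<\hat\gamma=\gamma_j$. Therefore
$$\sum_{j\in\mathcal H_0}\mathrm{pr}(A_j<a)\le\sum_{j\in\mathcal H_0}E\{\gamma_j\,\mathbb I(F_j<\gamma_j)\}\le E[\hat\gamma\,\#\{j:F_j<\hat\gamma\}]\le a.$$
Taking limits from above gives $\sum_{j\in\mathcal H_0}\mathrm{pr}(A_j\le a)\le a$. With $a=\alpha$, this bounds the PFER and hence the FWER.

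For the FDR, let $l_j=\lceil A_jC(m)/\alpha\rceil\vee1$. A rejected feature has $l_j\le R$, so
$$\frac V{R\vee1}\le\sum_{j\in\mathcal H_0}\frac{\mathbb I(l_j\le m)}{l_j}.$$
We have $\sum_{j\in\mathcal H_0}\mathrm{pr}(l_j\le l)\le\alpha l/C(m)$ for each $l$. Summation by parts then bounds the expectation by $\sum_{l\le m}\alpha/\{lC(m)\}=\alpha$. ∎

### A.3 Proof of Theorem 3

Let $V_v$ count the features of $\mathcal H_0$ in cell $v$. It is a sum of independent indicators with mean $\nu(v)$, so $E(e^{-V_v})\le e^{-(1-1/e)\nu(v)}\le e^{-\nu(v)/2}$. Markov's inequality gives
$$\mathrm{pr}\{\nu(v)>2V_v+2\log(2|\mathcal G|/\alpha)\}\le\frac{\alpha}{2|\mathcal G|}.$$
Thus $\nu\le\bar m$ on all of $\mathcal G$ with probability at least $1-\alpha/2$.

On that event, Lemma 1 shows that each rejected cell satisfies $\nu(v)\le\Psi_v(\bar m)\le\alpha m_v/(2|\mathcal G|)\le\alpha R/(2|\mathcal G|)$. Hence, almost surely on that event,
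$$\frac V{R\vee1}\le\sum_{v:\nu(v)>0}\frac{\alpha V_v}{2|\mathcal G|\,\nu(v)}.$$
The right side has expectation at most $\alpha/2$. The exceptional event contributes at most $\alpha/2$. ∎

### A.4 Proof of Theorem 4(a)

Take an imitation with cost below $\beta$, and add a small $\epsilon>0$ to each $y_c$ with $c\in K$. We may then assume
$$\lambda(x^D)+y(D)\le\beta-\epsilon\qquad(\emptyset\ne D\subseteq K),\tag{6}$$
$$(x_i^D)^2+\epsilon\le y(U_i\setminus D)\qquad(i\in I,\ x_i^D\ne0).\tag{7}$$
For (7), note that (4) and $x_i^D\ne0$ force $U_i\setminus D$ to meet $K$. Fix $\delta\in(0,1)$ and write $p(t)=2\Phi(-t)$.

**Step 1: Bounded noise.** Let $\xi_c$, $c\in\mathcal C$, be independent standard Gaussian vectors in $\mathbb R^n$. Then $\sum_c\Sigma_c^{1/2}\xi_c\sim\mathcal N(0,\Sigma)$, and its $i$th coordinate involves only cohorts in $U_i$.

Condition on the event that all coordinates of all $\xi_c$ lie in $[-H,H]$, and let $p_H$ be its probability. The $\xi_c$ remain independent. Under this conditioning put $\zeta=\sigma\sum_c\Sigma_c^{1/2}\xi_c$, where $H$ and $\sigma\in(0,1)$ are chosen with $p_H\sigma^n\ge1-\delta$. Then:

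- $\|\zeta\|_\infty\le H'$ for a constant $H'$.
- The density of $\zeta$ is at most $\phi_\Sigma(x/\sigma)/(p_H\sigma^n)\le\phi_\Sigma(x)/(1-\delta)$, where $\phi_\Sigma$ is the $\mathcal N(0,\Sigma)$ density.
- $\mathrm{pr}(|\zeta_i|\ge t)\le p(t/\sigma)$. To see this, apply Šidák's inequality to the $i$th coordinate of the unconditioned sum together with all coordinates of the $\xi_c$, and divide by $p_H$.

**Step 2: A null law.** Independently of $\zeta$ and of each other, switch on the cohorts $c\in K$ with probabilities $m^{-y_c}$. Let $D\subseteq K$ be the set left off, and let $\omega$ be its probability mass function. Let $Q$ be the law of $X=zx^D+\zeta$. By locality, $Q$ has the form in Assumption 1.

We check that each $i\in I$ has $\mathrm{pr}(|X_i|\ge t)\le p(t)$ for all $t>0$, once $m$ is large. By (7),
$$\omega(D)\le m^{-y(K\setminus D)}\le m^{-(x_i^D)^2-\epsilon}\qquad\text{whenever }x_i^D\ne0.$$
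In particular $\epsilon_m=\mathrm{pr}(x_i^D\ne0)\to0$.

For $0<t\le1$, we have $\mathrm{pr}(|X_i|<t)\ge(1-\epsilon_m)\{1-p(t/\sigma)\}$. This is at least $1-p(t)$ for large $m$, because $\sup_{0<t\le1}\{1-p(t)\}/\{1-p(t/\sigma)\}<1$.

For $t>1$, a state $D$ can contribute only if $t\le z|x_i^D|+H'$. Hence
$$\frac{\mathrm{pr}(|X_i|\ge t)}{p(t)}\le\sup_{t'\ge1}\frac{p(t'/\sigma)}{p(t')}+\sum_{D:x_i^D\ne0}\frac{\omega(D)}{p(z|x_i^D|+H')}.$$
The supremum is below one. Each denominator in the sum is $m^{-(x_i^D)^2+o(1)}$, so the sum tends to zero. Thus $Q$ is a null law for large $m$.

**Step 3: Hiding $Q$ in the mixture.** Write
$$\frac{(1-\delta)m^{-\beta}}{\omega(\emptyset)}\,Q=\nu_1+\nu_0,$$
where $\nu_1$ is the contribution of $D=\emptyset$. By Step 1, $\nu_1\le\mu_1$, and the mass of $\nu_1$ is $1-\delta$ times that of $\mu_1$.

For $D\ne\emptyset$ we have $\omega(D)/\omega(\emptyset)\le m^{y(D)}$. By (6), the contribution of $D$ therefore has density $O(m^{-\lambda(x^D)-\epsilon})$. It is supported within distance $H'$ of $zx^D$ in each coordinate, where $\mu_0$ has density $m^{-\lambda(x^D)+o(1)}$. Hence $\nu_0\le\delta\mu_0$ for large $m$.

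**Step 4: Relabeling.** Generate the data as in Assumption 3, and mark features independently. Mark a signal at $x$ with probability $(d\nu_1/d\mu_1)(x)$. Mark any other feature with probability $1-\delta+(d\nu_0/d\mu_0)(x)$.

The marked part of the distribution is $\nu_1+\nu_0+(1-\delta)\mu_0$, a finite nonnegative combination of null laws. So the data and marks can also be generated by first choosing the marks, then choosing a null law for each marked feature, and then drawing the values. Condition on the marks, on these laws and on the values of the unmarked features. Assumptions 1–2 hold conditionally, with the unmarked features constant, and the marked features can serve as $\mathcal H_0$.

Let $T'$ count the rejected unmarked signals, and let $V'$ count the other rejected unmarked features. Validity gives
$$E\left(\frac{R-T'-V'}{R\vee1}\right)\le\alpha.$$
Given the data, each feature is an unmarked nonsignal with probability at most $\delta$. Thus $E\{V'/(R\vee1)\}\le\delta$. Given which features are signals, each signal is unmarked with probability $\delta$. Thus $E\{T'/(m_1\vee1)\}\le\delta$.

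Finally, if $T\ge1$ then
$$\frac{T-T'}{m_1}\le1-\frac{T'}T\le\frac{R-T'}R.$$
Combining these bounds gives $\mathrm{Recall}\le\alpha+2\delta$ for large $m$. Let $\delta\downarrow0$. ∎

### A.5 Proof of Theorem 4(b)

Note that $|\mathcal G|$ and $B$ are $m^{o(1)}$. Put $\bar\lambda=\min(\lambda,\beta)$.

**Step 1: Upper bounds on the counts.** Let $H_0=2+\max_\ell\|a_\ell\|_\infty$, so that $H_0z<h$ for large $m$. A cell $u$ with $\|u\|_\infty\le H_0z$ lies within distance one of $u$ in each coordinate. Its $\mu_0$-mass is therefore $m^{-\lambda(u/z)+o(1)}$, uniformly in $u$. The remaining cells lie in $\{\|x\|_\infty>H_0z\}$, which has $\mu_0$-mass at most $nm^{-4}$. Since $\mu_1$ has mass $m^{-\beta}$, we obtain $E(m_u)\le m^{1-\bar\lambda(u/z)+o(1)}$ uniformly.

By Markov's inequality, $m_u\le|\mathcal G|(\log m)E(m_u)$ for all $u$ with probability at least $1-1/\log m$. Since $\beta<1$, there is a deterministic sequence $\epsilon_m\to0$ such that, with probability tending to one,
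$$\bar m(u)\le f_m(u):=m^{1-\bar\lambda(u/z)+\epsilon_m}\qquad(u\in\mathcal G).$$

**Step 2: Cells near $zb$.** Fix $H>1$. We claim that for some $\eta>0$ and all large $m$,
$$\Psi_v(f_m)\le m^{1-\beta-\eta}\qquad\text{whenever }\|v-zb\|_\infty\le H.\tag{8}$$
Otherwise, along a subsequence, there are such cells $v$ and feasible triples $(I,u,q)$ with $q_Df_m(u^D)\ge m^{1-\beta-o(1)}$ for every $D$. Put $x^D=u^D/z$ and $y_c=-\log q_c/\log m$. Then $x^\emptyset\to b$ and $y_c\ge-o(1)$. Using (3), we also have
$$\bar\lambda(x^D)+y(D)\le\beta+o(1),\qquad (x_i^D)^2\le y(U_i\setminus D)+o(1)\quad(i\in I).\tag{9}$$

Taking $D=\{c\}$ shows that $y_c$ is bounded. Pass to a further subsequence on which $I$ is constant and $y\to y^*\ge0$. Let $K=\{c:y_c^*>0\}$. Since $r+k>n$, some $i\in I$ has $b_i\ne0$. Then $y^*(U_i)\ge b_i^2>0$, so $K\ne\emptyset$.

For nonempty $D\subseteq K$, (9) forces $\bar\lambda(x^D)<\beta$ eventually. Then $\bar\lambda(x^D)=\lambda(x^D)$, and $x^D$ stays bounded. Pass to a subsequence on which all these vectors converge. Locality and (9) pass to the limit and give an imitation with cost at most $\beta$. This contradicts $\Lambda>\beta$ and proves (8).

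**Step 3: Recall.** There are boundedly many cells with $\|v-zb\|_\infty\le H$. Each has $\mu_1$-mass at least a positive constant times $m^{-\beta}$. By Chebyshev's inequality, all of them have $m_v\ge m^{1-\beta-\eta/2}$ with probability tending to one. By Step 1 and (8), all of them are then rejected with probability tending to one. Hence
$$\liminf\mathrm{Recall}\ge\mathrm{pr}\{\|\mathcal N(0,\Sigma)\|_\infty\le H-1\}.$$
Let $H\to\infty$. ∎

## B Proof of Lemma 1

Assume $\nu(v)>0$. Fix $j\in\mathcal H_0$ with $w_j=\mathrm{pr}(\langle X_j\rangle=v)>0$, and let $I$ be a set of $k$ studies whose $p$-values for this feature are valid. Number the cohorts $1,\dots,|\mathcal C|$, drop the index $j$ from their data, and define
$$\psi_c(Z_1,\dots,Z_c)=\mathrm{pr}(\langle X_j\rangle=v\mid Z_1,\dots,Z_c),\qquad\psi_0=w_j.$$
Put $g_c=\psi_c/\psi_{c-1}$, with $g_c=1$ where $\psi_{c-1}=0$. Each $g_c$ depends only on the first $c$ cohorts and integrates to one over $Z_c$. The law of $Z$ given $\langle X_j\rangle=v$ has density $\prod_cg_c$ with respect to the unconditional law.

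Draw $Z$ from this conditional law, and independently draw $Z'$ from the unconditional law. Write $E^*$ for the resulting expectation. Let $q_c=1/g_c(Z)$. Almost surely these numbers are positive and finite, and $q_{\mathcal C}=w_j$. Let $u^D$ be the rounded vector of $z$-scores computed from $Z'$ on $D$ and from $Z$ elsewhere. This family is local, and $u^\emptyset=v$.

We claim that for every $O\subseteq\mathcal C$ and every $f:\mathcal G\to[0,\infty]$,
$$E^*\{q_O\,f(u^{\mathcal C\setminus O})\}\le E\{f(\langle X_j\rangle)\}.\tag{10}$$
Indeed, multiplying the density of $Z$ by $q_O$ leaves at most $\prod_{c\notin O}g_c(Z)$. The vector $u^{\mathcal C\setminus O}$ does not depend on $Z_c$ for $c\notin O$. Integrating out these coordinates in decreasing order of $c$ therefore removes each remaining factor $g_c$. What is left is the expectation of $f$ with every cohort drawn from its unconditional law. This proves (10).

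We apply (10) three times.

1. Taking $O=\{c\}$ and $f=1$ gives $E^*(q_c)\le1$.
2. For $i\in I$, take $O=U_i\setminus D$ and $f(u)=e^{u_i^2/2}$. Locality gives $u_i^{\mathcal C\setminus O}=u_i^D$. Validity gives $\mathrm{pr}(|\langle X_j\rangle_i|=l)\le2\Phi(-l)\le e^{-l^2/2}$ for $l=0,\dots,h$. Hence $E^*[q_{U_i\setminus D}\exp\{(u_i^D)^2/2\}]\le h+1$.
3. Take $O=\mathcal C\setminus D$ and $f=1/\nu$. Since $q_O=w_j/q_D$, we get $w_jE^*[1/\{q_D\nu(u^D)\}]\le E\{1/\nu(\langle X_j\rangle)\}$.

Now choose $j\in\mathcal H_0$ at random with probability $w_j/\nu(v)$, and then draw $(I,u,q)$ as above. The first two bounds continue to hold. The third gives
$$E\left\{\frac{\nu(v)}{q_D\,\nu(u^D)}\right\}\le\sum_{j\in\mathcal H_0}E\left\{\frac1{\nu(\langle X_j\rangle)}\right\}=\#\{u:\nu(u)>0\}\le|\mathcal G|.$$
It follows that
$$\sum_cq_c+\sum_{D\subseteq\mathcal C}\left\{\sum_{i\in I}q_{U_i\setminus D}\,e^{(u_i^D)^2/2}+\frac{\nu(v)}{q_D\,\nu(u^D)}\right\}$$
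has expectation at most $|\mathcal C|+2^{|\mathcal C|}\{n(h+1)+|\mathcal G|\}\le B$. For some outcome, every term is therefore at most $B$. That outcome is feasible in the definition of $\Psi_v$, and it satisfies $\nu(v)\le Bq_D\nu(u^D)$ for all $D$. ∎

## C Proofs of Corollaries 2 and 3

### C.1 Proof of Corollary 2

(a) Let $\tau_r$ be the $r$th largest of the $b_i^2$. Taking $D=K$ shows that every imitation costs at least $y(K)\ge\max_{i\in I}b_i^2\ge\tau_r$. For equality, let $c$ be a common cohort and let $I$ index the $k$ smallest $b_i^2$. Take $K=\{c\}$, $y_c=\tau_r$ and $x^{\{c\}}=0$.

If $\beta<\tau'<\tau_r$, then in probability all but a vanishing fraction of the signals have Bonferroni PC $p$-values below $m^{-\tau'}$. Since $m^{-\tau'}=o(m_1/m)$ in probability, BH rejects them with probability tending to one.

(b) Take any imitation and any $i\in I$, so that $y(U_i)\ge\tau$. Each cohort of $U_i$ is missed by some other study. Hence some $l\ne i$ has $y(U_i\setminus U_l)\ge\tau/(n-1)$. For $D=K\setminus U_l$, locality gives $x_l^D=\sqrt\tau$. Since $x^{\mathsf T}\Sigma^{-1}x\ge x_l^2$, the cost is at least $\tau+\tau/(n-1)$. ∎

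### C.2 Proof of Corollary 3

Put $M=\binom{n-1}{d-1}$ and $n_\rho=(n-d)/\{1+(n-d-1)\rho\}$. Let $\mathbf 1_c$ indicate the studies that use cohort $c$. For $d\ge2$ and $\rho\le(d-1)/(n-1)$, condition 3 of Assumption 3 holds with
$$\Sigma_c=a\,\mathbf 1_c\mathbf 1_c^{\mathsf T}+(1/M-a)\,\mathrm{diag}(\mathbf 1_c),\qquad a=\rho\Big/\binom{n-2}{d-2}.$$
Suppose $n-d$ coordinates of $x$ are fixed at $\sqrt\tau$. By the Gaussian regression formula, the minimum of $\lambda(x)$ is then $\tau n_\rho$. It is attained when the other coordinates equal $\rho n_\rho\sqrt\tau$.

**Lower bound on $\Lambda$.** In any imitation, a study $i\in I$ has $y(U_i)\ge\tau$ and $|U_i|=M$. Some cohort therefore has $y_c\ge\tau/M$. The vector $x^{\{c\}}$ agrees with $b$ in the $n-d$ studies that do not use $c$. The cost is thus at least $\tau(n_\rho+1/M)$.

**Upper bound on $\Lambda$.** Take $K=\mathcal C$ and $y_c=\tau/M$. Let $x_i^D$ equal $\sqrt\tau$, $\rho n_\rho\sqrt\tau$ or $0$ according as $|D\cap U_i|$ is $0$, $1$ or larger. Condition (4) holds for every study provided $(\rho n_\rho)^2\le1-1/M$. This is true for $\rho=0$. It is also true for small $\rho$ when $2\le d\le n-1$, since then $M\ge2$.

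Each singleton $D$ contributes exactly $\tau(n_\rho+1/M)$ to the cost. For a general nonempty $D$, let $l\le n-d$ count the studies that use no cohort of $D$. Then $|D|\le\binom{n-l}d$. At $\rho=0$, the contribution of $D$ is
$$\tau(l+|D|/M)\le\tau g(l),\qquad g(l)=l+\binom{n-l}d\Big/M.$$
Since $g(l+1)-g(l)=1-\binom{n-l-1}{d-1}/M\ge0$, this is at most $\tau g(n-d)=\tau(n-d+1/M)$. That proves (5) for $\rho=0$.

Now let $d\ge2$ and $|D|\ge2$, so that $l<n-d$. If $d\le n-2$, the last increment of $g$ is positive. The inequality at $\rho=0$ is then strict, and it persists for small $\rho$ by continuity. If $d=n-1$, then $l=0$, and the inequality is strict unless $D=\mathcal C$. In that case $x^D=0$, and the contribution is $\tau n/(n-1)=\tau(n_\rho+1/M)$ for every $\rho$. This proves (5).

**Power of the rank filter.** By Theorem 1(c), its exponent is $1/M$. Choose $\tau'<\tau$ with $\tau'(n_\rho+1/M)>\beta$, and put $t=m^{-\tau'}$. In probability, all but a vanishing fraction of the signals have $P_{(n)j}\le t$.

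Under $\mathcal N(0,\Sigma_\rho)$, any signed sum of $n-d$ coordinates has variance at most $(n-d)^2/n_\rho$. A union bound over coordinates and signs gives $\mathrm{pr}(P_{(n-d)}\le t)\le m^{-n_\rho\tau'+o(1)}$. Hence, for some $\eta>0$ and large $m$,
$$t^{1/M}E[\#\{j:P_{(n-d)j}\le t\}]\le m^{-\tau'/M}\{m^{1-\beta}+m^{1-n_\rho\tau'+o(1)}\}\le m^{1-\beta-2\eta}.$$
By Markov's inequality, with probability tending to one, every feature with $P_{(n)j}\le t$ has $A_j\le m^{1-\beta-\eta}$. With probability tending to one there are also at least $m^{1-\beta}/2$ such features. Since $m^{1-\beta-\eta}\le\alpha m^{1-\beta}/\{2C(m)\}$ for large $m$, all of them are rejected. ∎
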